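\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Learning Compatible Rewards: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazzati, Mutti and Metelli bound the number of episodes needed to estimate how
compatible each reward in a class is with an expert's demonstrations, in tabular
and in Linear MDPs. Their proof imports the analyses of three exploration
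algorithms. We supply their algorithmic template with two simple exploration
rules and prove all the bounds of their theorem directly from standard
concentration inequalities. Each rule maintains a score that dominates the
estimation error of every optimal value, and one telescoping lemma shows that
the score becomes small. The bounds hold at every accuracy, with no discarded
lower-order terms. We also give a direct proof of their offline theorem.
\end{abstract}

\textbf{Keywords:} Inverse Reinforcement Learning, Reward Compatibility,
Sample Complexity, Linear MDPs

\section{Introduction}

In the \emph{reward compatibility} framework for Inverse Reinforcement Learning
(IRL), a reward is judged by how suboptimal it makes the expert
\citep{lazzati24,lazzati25}. The main theorem of \citet[Section~5]{lazzati25}
says that their algorithm, CATY-IRL, estimates this quantity uniformly over a
class $\cR$ of rewards with the sample sizes in Table~\ref{tab}.

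The hard part is to estimate the optimal value of every reward in an unknown
environment. CATY-IRL leaves this to a subroutine, and the existing proof cites
one for each case: RF-Express and BPI-UCBVI \citep{menard}, and RFLin
\citep{wagenmaker}. The tabular analyses combine confidence sets for the
transitions, comparisons of true and empirical variances, and a Bellman equation
for the variance. The linear one partitions the feature space by reachability
and runs a regret minimizer on each part. Moreover, two of these results give
the stated rate only when the accuracy parameter $\epsilon$ is small. This is so
for BPI-UCBVI, and for RFLin, whose bound has a further term
$d^{9/2}H^6\log^4(1/\delta)/\epsilon$.

All three subroutines are built to return near-optimal \emph{policies}.
Compatibility needs only optimal \emph{values}, which allows a much shorter
argument.

\textbf{Contributions.}
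\begin{itemize}
\item We prove every bound of the online theorem, for optimal and suboptimal
experts and all $\epsilon>0$, without citing any theorem about reinforcement
learning (Section~\ref{sec:on}). We keep the template of CATY-IRL and replace
its subroutines.
\item One rule covers all the tabular cases, and its variance analysis reduces
to the identity $\E Y^2=(\E Y)^2+\Var Y$. The rule for Linear MDPs needs neither
bonuses nor an inner learning algorithm.
\item We prove the offline theorem of \citet[Section~6]{lazzati25}, with their
algorithm unchanged, by one sup-norm recursion (Section~\ref{sec:off}).
\end{itemize}
The ideas that we borrow are credited in Section~\ref{sec:rel}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|cc|cc|}
\hline
&\multicolumn{2}{c|}{\citet{lazzati25}}&\multicolumn{2}{c|}{Theorem~\ref{thm:on}}\\
&$\epsilon^2\tau^E$&$\epsilon^2\tau$&$\epsilon^2\tau^E$&$\epsilon^2\tau$\\
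\hline
Tabular&$H^3SA\iota$&$H^3SA(S+\iota)$&$H^2(SA+\iota)$&$H^3SA(S+\iota)$\\
Tabular, linear rewards&$H^3d\iota$&$H^3SA(S+\iota)$&$H^2(d+\iota)$&$H^3SA(S+\iota)$\\
Tabular, few rewards&$H^2\iota_\cR$&$H^3SA|\cR|\iota_\cR$&$H^2\iota_\cR$&$H^3SA\iota_\cR$\\
Linear MDPs&$H^3d\iota$&$H^5d(d+\iota)$&$H^2(d+\iota)$&$H^4d(d+\iota)$\\
\hline
\end{tabular}
\caption{Expert trajectories $\tau^E$ and exploration episodes $\tau$, up to
logarithmic factors. Here $\iota=\log(1/\delta)$ and
$\iota_\cR=\log(|\cR|/\delta)$.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{Notation.}~~We write $y_+=\max\{y,0\}$,
$\|v\|_\Lambda^2=v^\top\Lambda v$ and $qf=\int f\,dq$. For a probability measure
$q$,
\begin{equation}\label{eq:var}
q(f^2)=(qf)^2+\Var_qf.
\end{equation}
The symbol $\tO$ hides powers of the logarithms of $H$, $H/\epsilon$,
$\log(1/\delta)$ and the dimensions that appear in the bound.

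\textbf{Markov Decision Processes.}~~An MDP has states $\cS$, actions $\cA$,
horizon $H$, a single initial state $s_0$, and a next-state law $p_x$ for each
triple $x=(s,a,h)$. Rewards take values in $[-1,1]$. We write $J^*(r;p)$, or
$J^*(r)$, for the optimal expected return, and $J^E(r)$ for that of the expert.
The MDP is \emph{tabular} if $S=|\cS|$ and $A=|\cA|$ are finite.

Rewards are \emph{linear} if $r_h(s,a)=\phi(s,a)^\top\theta_h$, where
$\phi(s,a)\in\mathbb R^d$ is known, $\|\phi\|\le1$ and $\|\theta_h\|\le\sqrt d$.
In a \emph{Linear MDP} we also have $p_xf=\phi(s,a)^\top\mu_hf$, where $\mu_h$
is an unknown vector of signed measures with $\|\mu_hf\|\le\sqrt d$ whenever
$|f|\le1$. As usual, maximizers are assumed to exist and are chosen measurably.

\textbf{Concentration.}~~Besides the inequalities of Hoeffding, McDiarmid and
Chernoff, we use two facts.
\begin{itemize}
\item[(B)] \emph{Empirical Bernstein inequality} \citep[Theorem~1]{audibert}.
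Let $q$ be the empirical law of $n$ independent draws from $p$, let $f$ take
values in $[0,1]$, and let $z>0$. With probability at least $1-3e^{-z}$,
\[|(q-p)f|\le\sqrt{2z\Var_q(f)/n}+3z/n.\]
\item[(S)] \emph{Self-normalized inequality} \citep[Theorem~1]{abbasi}.
Let $\phi_i\in\mathbb R^d$ be predictable, let $\zeta_i$ be conditionally
$1$-sub-Gaussian martingale differences, and let
$\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top$. With probability at least $1-e^{-z}$,
for all $t$,
\[\textstyle\big\|\sum_{i<t}\phi_i\zeta_i\big\|^2_{\Lambda_t^{-1}}
\le\log\det\Lambda_t+2z.\]
\end{itemize}

\section{Estimating Compatibility in the Online Setting}\label{sec:on}

We recall the learning problem, describe the two exploration rules, and then
state and prove the theorem.

\subsection{Problem Setting}

The \emph{(non)compatibility} of $r$ is
$\overline C(r)=\kappa(J^*(r)-J^E(r))$. For an optimal expert $\kappa(y)=y$, and
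for an $[L,U]$-suboptimal expert $\kappa(y)=\min_{u\in[L,U]}|y-u|$. In both
cases $\kappa$ is $1$-Lipschitz.

The learner is given a class $\cR$ and $\tau^E$ independent expert trajectories,
and explores for $\tau$ episodes. It is \emph{$(\epsilon,\delta)$-PAC} if its
estimate satisfies $\sup_{r\in\cR}|\wh C(r)-\overline C(r)|\le\epsilon$ with
probability at least $1-\delta$. We take $\delta\le1/2$. All returns and their
estimates lie in $[-H,H]$, so there is nothing to prove unless $\epsilon\le4H$.

\subsection{Algorithm}\label{sec:alg}

CATY-IRL takes $\wh J^E(r)$ to be the mean return of the expert trajectories and
obtains $\wh J^*(r)$ from a subroutine. It sets
$\wh C(r)=\kappa(\wh J^*(r)-\wh J^E(r))$ and accepts $r$ if $\wh C(r)$ is at
most a given threshold $\Delta$. The threshold plays no role in the PAC
property. We use the following subroutines.

\subsubsection{Tabular MDPs}

Let $X=SAH$, $N=\min\{|\cR|,(\tau+1)^S\}$ and $\beta=18\log(12X\tau N/\delta)$.
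Before each episode, round the number of visits to each $x$ down to an element
$m_x$ of $\{0,1,2,4,8,\dots\}$. Call $m=(m_x)_x$ the current \emph{profile}. Let
$\wh p^{\,m}_x$ be the empirical law of the first $m_x$ successors of $x$, or
the uniform law if $m_x=0$. With $W^m_{H+1}=0$ and $\beta/0=\infty$, compute
\begin{equation}\label{eq:W}
W^m_h(s)=\min\Big\{1,\ \max_a\Big(\frac{\beta}{m_x}
+\wh p^{\,m}_xW^m_{h+1}\Big)\Big\},\qquad x=(s,a,h).
\end{equation}

\textbf{Exploration phase.}~~Play an action attaining the inner maximum in
\eqref{eq:W}. The \emph{score} of episode $t$ is $\Gamma_t=W^m_1(s_0)$.

\textbf{Classification phase.}~~Return $\wh J^*(r)=J^*(r;\wh p^{\,m})$, where
$m$ is the profile of an episode with the smallest score.

\subsubsection{Linear MDPs}

Let $\phi^i_h=\phi(s^i_h,a^i_h)$ be the feature observed at stage $h$ of episode
$i$. Before episode $t$, form the ridge estimates
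\[
\Lambda_h=I+\sum_{i<t}\phi^i_h(\phi^i_h)^\top,\qquad
\wh\mu_hf=\Lambda_h^{-1}\sum_{i<t}\phi^i_hf(s^i_{h+1}),
\]
whose dependence on $t$ we leave implicit. Set
\[
f_w(s)=\clip_{[-1,1]}\max_a\phi(s,a)^\top w,\qquad B=\tau+2\sqrt d,
\]
and $\gamma=\sqrt{3d\log(3B\tau)+2\log(4H/\delta)}+\sqrt d+2$. Consider
sequences $w=(w_h)$ with $\|w_h\|\le B$ and $w_{H+1}=0$. Call a pair of them
\emph{unresolved} if
\begin{equation}\label{eq:pair}
\big\|w_h-w'_h-\wh\mu_h(f_{w_{h+1}}-f_{w'_{h+1}})\big\|_{\Lambda_h}\le\gamma
\qquad\text{for all }h.
\end{equation}
This says that, on the data, both sequences nearly solve the Bellman equation of
one and the same reward.

\textbf{Exploration phase.}~~The score $\Gamma_t\ge0$ is the maximum of
$f_{w_1}(s_0)-f_{w'_1}(s_0)$ over the compact set of unresolved pairs. Take a
maximizing pair and play greedily for $\phi(s,a)^\top w_h$.

\textbf{Classification phase.}~~With the estimates of an episode with the
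smallest score, compute $\wh w_h=\theta_h/H+\wh\mu_hf_{\wh w_{h+1}}$, starting
from $\wh w_{H+1}=0$. Return $\wh J^*(r)=Hf_{\wh w_1}(s_0)$.

\subsection{Sample Complexity}

\begin{theorem}[Online sample complexity]\label{thm:on}
Let $\epsilon>0$ and $U\ge L\ge0$, and let $\cR$ be any class of rewards. With
the subroutines above, CATY-IRL is $(\epsilon,\delta)$-PAC for both the optimal
and the $[L,U]$-suboptimal expert, using
\[
\tau^E=O\Big(\frac{H^2}{\epsilon^2}\Big(\min\{d,\log|\cR|\}
+\log\frac1\delta\Big)\Big)
\]
expert trajectories, where $d=SA$ for unstructured tabular rewards, and
\[
\tau=\begin{cases}
\tO\Big(\dfrac{H^3SA}{\epsilon^2}\Big(\min\{S,\log|\cR|\}+\log\dfrac1\delta\Big)\Big)
&\text{in tabular MDPs, with or without linear rewards,}\\[3mm]
\tO\Big(\dfrac{H^4d}{\epsilon^2}\Big(d+\log\dfrac1\delta\Big)\Big)
&\text{in Linear MDPs.}
\end{cases}
\]
\end{theorem}

As Table~\ref{tab} shows, this contains each bound of the original theorem,
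including its improved rate for few rewards. The proof starts with two lemmas
common to all cases.

\begin{lemma}[Expert's return]\label{lem:exp}
With $\tau^E$ as above, $\sup_{r\in\cR}|\wh J^E(r)-J^E(r)|\le\epsilon/2$ with
probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Let $n=\tau^E$. Tabular rewards are linear in one-hot features, with $d=SA$. If
$\bar\phi_h$ is the sample mean of the expert's features at stage $h$, the
supremum is at most $\sqrt d\sum_h\|\bar\phi_h-\E\bar\phi_h\|$. Hence its
expectation is at most $H\sqrt{d/n}$. Changing one trajectory changes the
supremum by at most $2H/n$. By McDiarmid's inequality, it exceeds
$H\sqrt{d/n}+H\sqrt{2\log(4/\delta)/n}$ with probability at most $\delta/4$. For
finite $\cR$, Hoeffding's inequality and a union bound give the alternative
bound $H\sqrt{2\log(8|\cR|/\delta)/n}$.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:tel}
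Let $G^t_h:\cS\to[0,2]$ be determined before episode $t$, with $G^t_{H+1}=0$.
Define the \emph{drift} at the visited triple $x=(s^t_h,a^t_h,h)$ by
$D^t_h=(G^t_h(s^t_h)-p_xG^t_{h+1})_+$. With probability at least $1-\delta/4$,
\[\sum_{t\le\tau}G^t_1(s_0)\le2\sum_{t\le\tau}\sum_hD^t_h+4H\log(4/\delta).\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the history before episode $t$, and let
$Y_t=\sum_hD^t_h/(2H)\in[0,1]$. Telescoping over $h$ gives
$G^t_1(s_0)\le2H\,\E_tY_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have
$\E_te^{-Y_t}\le e^{-\E_tY_t/2}$. Thus $\exp\sum_t(\E_tY_t/2-Y_t)$ has mean at
most one, and Markov's inequality concludes.
\end{proof}

\textbf{The tabular case.}~~Draw in advance $\tau$ independent samples from each
$p_x$, and let the $i$-th visit to $x$ lead to the $i$-th sample. This leaves
the law of the interaction unchanged. It also defines $\wh p^{\,m}$ and $W^m$ for
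\emph{every} profile $m\in\{0,1,2,4,\dots,2^{\ell-1}\}^X$, where
$\ell=\lfloor\log_2\tau\rfloor+1$.

\begin{lemma}[The score bounds the error]\label{lem:cert}
With probability at least $1-\delta/4$, for all profiles $m$ and all $r\in\cR$,
\[|J^*(r;\wh p^{\,m})-J^*(r;p)|\le4H\sqrt{W^m_1(s_0)}.\]
\end{lemma}

\begin{proof}
Replace $r$ by $(r+1)/(2H)$, which divides the error by $2H$. Rewards are now
nonnegative, and the optimal value functions $V_h$ of $p$ and $\wh V_h$ of
$\wh p^{\,m}$ take values in $[0,1]$.

As $r$ varies, rounding $V_{h+1}$ down to multiples of $1/\tau$ produces at most
$N$ functions, none of them random. Apply (B) with $z=\beta/18\ge1$ to each of
them, each $x$ and each sample size $n\le\tau$. The total failure probability is
at most $\delta/4$. Undoing the rounding changes the deviation and the variance
by at most $1/\tau$ each. Since $3\sqrt{2zv/n}\le\lambda v+9z/(2\lambda n)$, we
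obtain
\begin{equation}\label{eq:bern}
3|(q-p_x)V_{h+1}|\le\lambda\Var_qV_{h+1}+\frac{\beta}{\lambda m_x},
\qquad q=\wh p^{\,m}_x,
\end{equation}
for all $r\in\cR$, all $\lambda\in(0,1]$ and all $m,x$ with $m_x\ge1$.

Let $\psi(v)=2v-v^2$, which is increasing and $2$-Lipschitz on $[0,1]$. We show
by backward induction that
\begin{equation}\label{eq:ind}
|V_h(s)-\wh V_h(s)|\le\lambda\psi(V_h(s))+W^m_h(s)/\lambda.
\end{equation}
This is clear if $h=H+1$ or $W^m_h(s)=1$. Otherwise $m_x\ge1$ for every action
$a$. Fix $a$, let $q=\wh p^{\,m}_x$ and $e=|(q-p_x)V_{h+1}|$. By \eqref{eq:var}
and $p_xV_{h+1}\le V_h(s)$,
\[
q\,\psi(V_{h+1})=\psi(qV_{h+1})-\Var_qV_{h+1}\le\psi(V_h(s))+2e-\Var_qV_{h+1}.
\]
The induction hypothesis, followed by \eqref{eq:bern} and \eqref{eq:W}, now
gives
\begin{align*}
|p_xV_{h+1}-q\wh V_{h+1}|
&\le e+\lambda\,q\,\psi(V_{h+1})+qW^m_{h+1}/\lambda\\
&\le\lambda\psi(V_h(s))+(3e-\lambda\Var_qV_{h+1})+qW^m_{h+1}/\lambda\\
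&\le\lambda\psi(V_h(s))+W^m_h(s)/\lambda.
\end{align*}
The left side is the difference of the two optimal action values at $x$, so
\eqref{eq:ind} follows. Take $h=1$, $s=s_0$ and
$\lambda=\sqrt{W^m_1(s_0)}\in(0,1]$, and use $\psi\le1$.
\end{proof}

\begin{lemma}[The score becomes small]\label{lem:decay}
With probability at least $1-\delta/2$, $\sum_{t\le\tau}\Gamma_t=\tO(X\beta)$.
\end{lemma}

\begin{proof}
A \emph{chain} is a sequence of profiles that starts at $0$ and, in each of
$X\ell$ steps, raises one coordinate to its next value. There are at most
$X^{X\ell}$ chains. Counts never decrease, so the profiles met by the algorithm
all lie on one chain. For a fixed chain $c$, put
\[
\xi^m_x=3(\wh p^{\,m}_x-p_x)W^m_{h+1}-\Var_{p_x}W^m_{h+1},\qquad
Z^c_x=\max_{m\in c}m_x\xi^m_x\ge0.
\]
Condition on the samples of all stages after $h$. This fixes $W^m_{h+1}$ for
each $m$, and makes the $Z^c_x$ of stage $h$ independent. Any centered
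$Y\in[-1,1]$ satisfies $\E e^{Y/3}\le e^{\Var Y/9}$, because $e^y\le1+y+y^2$ for
$y\le1$. Hence $e^{m_x\xi^m_x/9}$ has conditional mean at most $1$, and
$e^{Z^c_x/9}$ has conditional mean at most $X\ell+1$. Integrating out stages
$1,\dots,H$ in this order gives $\E\exp(\sum_xZ^c_x/9)\le(X\ell+1)^X$. By
Markov's inequality and a union bound, with probability at least $1-\delta/4$
every chain satisfies
\begin{equation}\label{eq:chain}
\sum_xZ^c_x\le9\big(X\log(X\ell+1)+X\ell\log X+\log(4/\delta)\big).
\end{equation}

Let $c$ be a chain containing the algorithm's profiles. Apply
Lemma~\ref{lem:tel} to $G^t_h=g(W^m_h)$, where $m$ is the profile of episode $t$
and $g(v)=v+v^2$. This function is increasing and $3$-Lipschitz on $[0,1]$, so
\eqref{eq:var} gives
\[
g(W^m_h(s))-p_x\,g(W^m_{h+1})
\le3\big(W^m_h(s)-p_xW^m_{h+1}\big)_+-\Var_{p_x}W^m_{h+1}.
\]
At a visited triple with $m_x\ge1$ we have
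$W^m_h(s)\le\beta/m_x+\wh p^{\,m}_xW^m_{h+1}$. The drift is therefore at most
$(3\beta/m_x+\xi^m_x)_+\le(3\beta+Z^c_x)/m_x$. Each $x$ is visited at most once
with $m_x=0$, and at most $2^j$ times with $m_x=2^j$. Thus
\[\sum_{t,h}D^t_h\le2X+\ell\sum_x(3\beta+Z^c_x).\]
The claim follows from \eqref{eq:chain} and $\Gamma_t\le G^t_1(s_0)$.
\end{proof}

\textbf{The linear case.}~~The same two steps fit in one lemma.

\begin{lemma}[Linear MDPs]\label{lem:lin}
With probability at least $1-\delta/2$, every linear reward satisfies
$|\wh J^*(r)-J^*(r)|\le H\min_t\Gamma_t$, and
\[\sum_{t\le\tau}\Gamma_t\le6\gamma H\sqrt{2\tau d\log(1+\tau)}+4H\log(4/\delta).\]
\end{lemma}

\begin{proof}
We first show that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:reg}
\|(\wh\mu_h-\mu_h)f_w\|_{\Lambda_h}\le\gamma
\qquad\text{for all $t\le\tau$, all $h$ and all $\|w\|\le B$.}
\end{equation}
We have $\Lambda_h(\wh\mu_h-\mu_h)f_w=\sum_{i<t}\phi^i_h\zeta_i-\mu_hf_w$, where
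$\zeta_i=f_w(s^i_{h+1})-(\phi^i_h)^\top\mu_hf_w$. For fixed $w$, these are
$1$-sub-Gaussian martingale differences. Apply (S) to each $h$ and each point of
a $1/\tau$-net of the ball, of size at most $(3B\tau)^d$, and use
$\log\det\Lambda_h\le d\log(1+\tau)$. This gives the first term of $\gamma$. The
vector $\mu_hf_w$ contributes at most $\sqrt d$. Passing from the net to the
ball changes each $\zeta_i$ by at most $2/\tau$, and so contributes at most $2$.
This proves \eqref{eq:reg}.

Given $r$, define $w^*_h=\theta_h/H+\mu_hf_{w^*_{h+1}}$, with $w^*_{H+1}=0$. By
the Bellman equation, $Hf_{w^*_h}$ is the optimal value function of $r$. Both
$w^*_h$ and $\wh w_h$ have norm at most $B$. For the pair $(\wh w,w^*)$, the
vector in \eqref{eq:pair} equals $(\wh\mu_h-\mu_h)f_{w^*_{h+1}}$. By
\eqref{eq:reg}, this pair is unresolved in either order, which proves the first
claim.

Now let $(w,w')$ be the pair chosen in episode $t$, and let
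$G^t_h=(f_{w_h}-f_{w'_h})_+$, so that $G^t_1(s_0)=\Gamma_t$. The action played
is greedy for $w_h$. Hence \eqref{eq:pair} and two uses of \eqref{eq:reg} give
\[
G^t_h(s^t_h)\le\big((\phi^t_h)^\top(w_h-w'_h)\big)_+\le p_xG^t_{h+1}+3\gamma b^t_h,
\qquad b^t_h=\|\phi^t_h\|_{\Lambda_h^{-1}}\le1.
\]
Episode $t$ multiplies $\det\Lambda_h$ by $1+(b^t_h)^2\ge e^{(b^t_h)^2/2}$, so
$\sum_t(b^t_h)^2\le2d\log(1+\tau)$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:tel} prove the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
The smallest score is at most the average score. In tabular MDPs,
Lemmas~\ref{lem:cert} and~\ref{lem:decay} therefore bound
$\sup_{r\in\cR}|\wh J^*(r)-J^*(r)|$ by $\tO(H\sqrt{SAH\beta/\tau})$, where
$\beta=\tO(\min\{S,\log|\cR|\}+\log(1/\delta))$. In Linear MDPs,
Lemma~\ref{lem:lin} bounds it by
$\tO(\gamma H^2\sqrt{d/\tau}+H^2\log(1/\delta)/\tau)$, where
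$\gamma^2=\tO(d+\log(1/\delta))$. The hidden factors are polylogarithmic in
$\tau$, so the stated $\tau$ makes these bounds at most $\epsilon/2$. For the
last term we use $H^2/\epsilon\le4H^3/\epsilon^2$. Adding the error of
Lemma~\ref{lem:exp} and using that $\kappa$ is $1$-Lipschitz gives accuracy
$\epsilon$. The failure probabilities sum to at most $\delta$.
\end{proof}

\section{Estimating Compatibility in the Offline Setting}\label{sec:off}

We turn to the second sample complexity theorem of \citet{lazzati25}, which
concerns tabular MDPs.

\subsection{Problem Setting}

Exploration is replaced by $\tau^b$ trajectories of a behavioral policy. Let
$\cZ$ be the set of triples that this policy visits with positive probability,
and let $d_{\min}$ be the smallest such probability. The \emph{best} and
\emph{worst} (non)compatibilities are the minimum and the maximum of
$\kappa(J^*(r;p')-J^E(r))$ over the models $p'$ that agree with $p$ on
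$\cZ$.\footnote{We evaluate the expert in the true model, as the original proof
does. Evaluating it in $p'$, as the original definition suggests, is equivalent
if the expert stays in $\cZ$. Otherwise that reading makes the theorem false: an
expert who collects a reward outside $\cZ$ can make the estimated best
(non)compatibility equal to $-1$, while the target is nonnegative.}
A PAC algorithm must estimate both within $\epsilon$, uniformly over $\cR$.

\subsection{Algorithm}

The offline version of CATY-IRL uses $n$ trajectories at each stage: a separate
block of $n=\lfloor\tau^b/H\rfloor$ if $|\cR|=1$, and all $n=\tau^b$ otherwise.
From these it forms the set $\wh\cZ$ of observed triples and their empirical
laws $\wh p_x$. It then runs the recursion
\[\wh V_{H+1}=0,\qquad\wh V_h(s)=\max_a\big(r_h(s,a)+\wh T_x\wh V_{h+1}\big)\]
twice. On $\wh\cZ$ it takes $\wh T_xf=\wh p_xf$. Elsewhere it takes
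$\wh T_xf=\min f$ in the first run and $\wh T_xf=\max f$ in the second. Its
outputs are the minimum and the maximum of $\kappa$ on the interval between the
two values of $\wh V_1(s_0)-\wh J^E(r)$.

\subsection{Sample Complexity}

\begin{theorem}[Offline sample complexity]\label{thm:off}
This algorithm is $(\epsilon,\delta)$-PAC for both kinds of expert, with
$\tau^E$ as in Theorem~\ref{thm:on} and
\[
\tau^b=O\Big(\frac{H^5\log(|\cZ|/\delta)}{\epsilon^2d_{\min}}\Big)
\ \text{ if }|\cR|=1,\qquad
\tau^b=O\Big(\frac{H^4(S+\log(|\cZ|/\delta))}{\epsilon^2d_{\min}}\Big)
\ \text{ otherwise.}
\]
\end{theorem}

The original bounds on $\tau^b$ have a further factor $\log(|\cZ|/\delta)$ and
an additive term, so they follow from these.

\begin{proof}
Let $V$ solve either recursion with $(\cZ,p)$ in place of $(\wh\cZ,\wh p)$. By
monotonicity, every admissible $J^*(r;p')$ lies between the two values of
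$V_1(s_0)$. Both are attained, by sending each triple outside $\cZ$ to a
minimizer or a maximizer of $V_{h+1}$. The admissible models form a convex set,
so by continuity every intermediate value is attained too. By
Lemma~\ref{lem:exp} and the Lipschitz property of $\kappa$, it suffices to show
that $|\wh V_1(s_0)-V_1(s_0)|\le\epsilon/2$ in both runs.

By the Chernoff bound, every $x\in\cZ$ is observed at least $nd_{\min}/2$ times,
except with probability $|\cZ|e^{-nd_{\min}/8}$. In that case $\wh\cZ=\cZ$.
Given which trajectories visit $x$, their successors are independent with law
$p_x$. So for fixed $f\in[-H,H]^S$, Hoeffding's inequality gives
$|(\wh p_x-p_x)f|\le\epsilon/(2H)$, except with probability
$2\exp(-nd_{\min}\epsilon^2/(16H^4))$. Take a union bound over $x\in\cZ$ and, if
$|\cR|=1$, over the two functions $V_{h+1}$. Otherwise use the $2^S$ vertices of
the cube, which cover every $f$ by convexity. For the stated $\tau^b$, the total
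failure probability is at most $\delta/2$. Since $\wh T_x$ is $1$-Lipschitz in
the sup norm,
\[\|\wh V_h-V_h\|_\infty\le\|\wh V_{h+1}-V_{h+1}\|_\infty+\epsilon/(2H),\]
and summing over $h$ finishes the proof.
\end{proof}

\section{Discussion}

\textbf{Why values are easier than policies.}~~Lemma~\ref{lem:cert} applies
concentration only to true optimal value functions, which are not random. This
is why a small class $\cR$ saves a factor $S$ with no change in the proof. In
Lemma~\ref{lem:lin}, the gap between two candidate values is controlled along
the greedy policy of the larger one, which the learner can play. Neither
argument evaluates the policy found by the planner.

\textbf{Running time.}~~Theorem~\ref{thm:on}, like the original, is a statement
about samples. For finite $\cA$, every step of our subroutines takes polynomial
time except the maximization over unresolved pairs. RFLin does run in time
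polynomial in $A$, so we show how to recover this property. The following
variant is not needed for Theorem~\ref{thm:on}.

\begin{proposition}[Polynomial-time exploration]\label{prop:poly}
In Linear MDPs with $A$ actions, the guarantee of Theorem~\ref{thm:on} can be
attained in time polynomial in $d,H,A,1/\epsilon$ and $\log(1/\delta)$, if $\tO$
also hides logarithmic factors in $A$.
\end{proposition}

\begin{proof}
Let $M$ be a $k\times d$ matrix of independent uniform signs times $\sqrt{2/k}$.
By the Johnson--Lindenstrauss lemma for sign matrices \citep{achlioptas}, some
$k=O(\log(2A\tau))$ ensures that each fixed $v$ satisfies
$\|v\|\le\|Mv\|\le2\|v\|$, except with probability $1/(A\tau)$. Write
$\phi=\phi(s,a)$ and $b=\|\phi\|_{\Lambda_h^{-1}}$. For a radius $\rho\ge\gamma$
chosen below, set $W_{H+1}=0$ and
\[
W_h(s)=\E_M\,\clip_{[0,1]}\max_a\big(\phi^\top u_h+2\rho\|M\Lambda_h^{-1/2}\phi\|\big).
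\]
Here $u_h$ is $\wh\mu_hW_{h+1}$, computed from Monte Carlo estimates of
$W_{h+1}$ at the observed states. By Hoeffding's inequality,
$O(\tau^2\log(H\tau/\delta))$ fresh draws of $M$ per estimate make all estimates
accurate to $1/\tau$, except with probability $\delta/8$. Play greedily for
$\phi^\top u_h+4\rho b$, use the score $W_1(s_0)$, and classify as before.

The function under $\E_M$ is Lipschitz in its $(k+1)d$ parameters $u_h$ and
$2\rho M\Lambda_h^{-1/2}$, whose Euclidean norms are at most $\tau$ and
$2\rho\sqrt{2d}$. The proof of \eqref{eq:reg} thus covers all such functions,
with failure probability $\delta/8$ and a radius
$\tO(\sqrt{kd+\log(1/\delta)})$ that depends only logarithmically on $\rho$. By
the triangle inequality, the same radius covers their averages, including
$W_{h+1}$. The Monte Carlo error adds at most $1$. We can therefore choose
$\rho$ of this order so that $\|u_h-\mu_hW_{h+1}\|_{\Lambda_h}\le\rho$
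throughout. A union bound over actions inside $\E_M$ then gives
\[
\min\big\{1,\max_a(p_xW_{h+1}+\rho b)\big\}-\frac1\tau
\ \le\ W_h(s)\ \le\ p_xW_{h+1}+5\rho b+\frac1\tau,
\]
where the right side is evaluated at the greedy action.

By \eqref{eq:reg}, the error $e_h=|f_{\wh w_h}-f_{w^*_h}|/2$ satisfies
$e_h(s)\le\min\{1,\max_a(p_xe_{h+1}+\rho b)\}$. The left inequality and
induction give $e_1\le W_1+H/\tau$. The right inequality bounds the drift of $W$
by $5\rho b+1/\tau$. The scores now sum as in Lemma~\ref{lem:lin}, with $\rho$
in place of $\gamma$ up to constants.
\end{proof}

\section{Related Work}\label{sec:rel}

We group earlier work by the part of the argument that it concerns.

\paragraph{Reward compatibility.}
The framework, the template of CATY-IRL and the separate estimation of $J^E$ and
$J^*$ are due to \citet{lazzati24}. \citet{lazzati25} add suboptimal experts and
the offline theorem. Our offline proof is the classical sup-norm analysis of
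empirical value iteration \citep[see, e.g.,][]{azar}.

\paragraph{Exploration in tabular MDPs.}
Recursion \eqref{eq:W}, with its $1/n$ bonus, and the idea of bounding the error
by the square root of the score come from RF-Express \citep{menard}, which
builds on \citet{kaufmann}. The quadratic correction in \eqref{eq:ind} adapts
the quasi-optimism argument of \citet{lee}. Doubling profiles and the union
bound over their monotone sequences are due to \citet{zhang}, who use them
within a full regret analysis. Here they are applied to the reward-free function
$W$, for which a single exponential moment with a constant parameter suffices.

For finite reward classes, \citet{li} and \citet{ridel} obtain a logarithmic
dependence on $|\cR|$, with lower-order terms. \citet{chenzhang} remove those
terms when the rewards are known, by combining the algorithm of \citet{zhang}
with replayed episodes and multiplicative weights. These works return policies,
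which is more than we need.

\paragraph{Exploration in Linear MDPs.}
The regression and covering argument behind \eqref{eq:reg} follows \citet{jin}.
Optimizing over all stages at once, so that value functions keep $d$ parameters,
is the idea of ELEANOR \citep{zanette}. \citet{chen22} explore with differences
of candidate value functions, in which the reward cancels. Our rule combines
these two ideas. The rate $H^4d^2/\epsilon^2$ already appears in \citet{hu}, who
use a variance-aware algorithm. Replacing a bonus by a few random perturbations,
as in Proposition~\ref{prop:poly}, is related to \citet{ishfaq}.

\section{Conclusion}

The sample complexity bounds for reward compatibility follow from standard
concentration inequalities, two quadratic potentials and a telescoping sum. Our
contribution is this proof, and we claim no priority for the improved
exploration rates.

\textbf{Limitations.}~~Theorem~\ref{thm:on} concerns CATY-IRL with the
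subroutines of Section~\ref{sec:alg}, and says nothing new about RF-Express,
BPI-UCBVI or RFLin themselves. In Linear MDPs, our polynomial-time variant pays
logarithmic factors in the number of actions.

\textbf{Future Directions.}~~It remains to see whether those factors can be
removed as simply, and whether the quadratic potentials can save another factor
$H$ in Linear MDPs.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear
stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Achlioptas(2003)]{achlioptas}
D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with
binary coins. \emph{Journal of Computer and System Sciences}, 66:671--687, 2003.

\bibitem[Audibert et~al.(2009)]{audibert}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari. Exploration--exploitation
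tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical
Computer Science}, 410:1876--1902, 2009.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~Kappen. Minimax PAC bounds on the sample complexity
of reinforcement learning with a generative model. \emph{Machine Learning},
91:325--349, 2013.

\bibitem[Chen et~al.(2022)]{chen22}
J.~Chen, A.~Modi, A.~Krishnamurthy, N.~Jiang, and A.~Agarwal. On the statistical
efficiency of reward-free exploration in non-linear RL. In \emph{NeurIPS}, 2022.

\bibitem[Chen and Zhang(2026)]{chenzhang}
Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning.
arXiv:2609.36486, 2026.

\bibitem[Hu et~al.(2023)]{hu}
P.~Hu, Y.~Chen, and L.~Huang. Towards minimax optimal reward-free reinforcement
learning in linear MDPs. In \emph{ICLR}, 2023.

\bibitem[Ishfaq et~al.(2021)]{ishfaq}
H.~Ishfaq et~al. Randomized exploration in reinforcement learning with general
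value function approximation. In \emph{ICML}, 2021.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement
learning with linear function approximation. In \emph{COLT}, 2020.

\bibitem[Kaufmann et~al.(2021)]{kaufmann}
E.~Kaufmann, P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Leurent, and M.~Valko.
Adaptive reward-free exploration. In \emph{ALT}, 2021.

\bibitem[Lazzati et~al.(2024)]{lazzati24}
F.~Lazzati, M.~Mutti, and A.~M. Metelli. How does inverse RL scale to large
state spaces? A provably efficient approach. In \emph{NeurIPS}, 2024.
arXiv:2406.03812.

\bibitem[Lazzati et~al.(2025)]{lazzati25}
F.~Lazzati, M.~Mutti, and A.~M. Metelli. Reward compatibility: A framework for
inverse RL. arXiv preprint, January 2025.

\bibitem[Lee and Oh(2025)]{lee}
H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism.
In \emph{ICLR}, 2025. arXiv:2503.00810.

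\bibitem[Li et~al.(2024)]{li}
G.~Li, Y.~Yan, Y.~Chen, and J.~Fan. Minimax-optimal reward-agnostic exploration
in reinforcement learning. In \emph{COLT}, 2024.

\bibitem[M\'enard et~al.(2021)]{menard}
P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko.
Fast active learning for pure exploration in reinforcement learning. In
\emph{ICML}, 2021. arXiv:2007.13442.

\bibitem[Ridel and Cohen(2026)]{ridel}
O.~Ridel and A.~Cohen. Improved bounds for reward-agnostic and reward-free
exploration. arXiv:2602.16363, 2026.

\bibitem[Wagenmaker et~al.(2022)]{wagenmaker}
A.~Wagenmaker, Y.~Chen, M.~Simchowitz, S.~S. Du, and K.~Jamieson. Reward-free RL
is no harder than reward-aware RL in linear Markov decision processes. In
\emph{ICML}, 2022. arXiv:2201.11206.

\bibitem[Zanette et~al.(2020)]{zanette}
A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal
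policies with low inherent Bellman error. In \emph{ICML}, 2020.

\bibitem[Zhang et~al.(2024)]{zhang}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of
online reinforcement learning. In \emph{COLT}, 2024. arXiv:2307.13586.

\end{thebibliography}
\end{document}
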